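\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\res}{\mathrm{res}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\PHP}{\mathrm{PHP}}
\newcommand{\V}{\mathcal{V}}

\title{The Size of Resolution Proof Schemata\\ and the Weak Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{schematic CERES method} reduces cut elimination for a recursively
defined sequence of proofs to the refutation of a sequence of clause sets. Cerna
refuted the clause sets $C(n)$ of the \emph{Non-injectivity Assertion}, a form of
the infinitary pigeonhole principle, by a generalized resolution proof schema of
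exponential size. Here size is the number of distinct clauses after the
substitution schema has been applied. We determine the least possible size up to
a logarithmic factor in the exponent. Adapting a construction of Buss and
Pitassi, we refute $C(n)$ in size $2^{O(\sqrt{n\log n})}$ by an ordinary
resolution proof schema with primitive recursive index functions. Our main result
is that every refutation of $C(n)$ by a resolution proof schema, ordinary or
generalized, has size $2^{\Omega(\sqrt{n/\log n})}$. The same lower bound holds
for unrestricted propositional resolution and the weak pigeonhole principle
(without functionality axioms) with $n$ holes and any number of pigeons. For that
principle it improves Razborov's bound $2^{\Omega(n^{1/3})}$ and shows that the
optimal size is $2^{n^{1/2+o(1)}}$.
\end{abstract}

\section{Introduction}

Gentzen's cut elimination theorem~\cite{Gentzen} turns a proof that uses lemmata
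into one whose combinatorial content is explicit. The CERES method of Baaz and
Leitsch~\cite{CERES} concentrates the difficult part of this transformation in
one task, the refutation of a \emph{characteristic clause set} by resolution.
Once its variables have been instantiated, the refutation is the skeleton of a
proof with atomic cuts only.

Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW} extended the method to
\emph{proof schemata}, which represent an inductive argument as a recursively
defined sequence of proofs. One then has to refute a sequence of clause sets. The
refutations are specified by a \emph{resolution proof schema}, and the
instantiation of their variables by a \emph{substitution schema}.

A standard test case is the \emph{Non-injectivity Assertion} (NiA), which says
that a function from $\mathbb N$ to $\{0,\dots,n\}$ takes some value
twice~\cite{CL15,Cerna}. Cerna~\cite{Cerna} refuted its characteristic clause set
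$C(n)$ for every $n$. His refutation eliminates the values in all possible
orders, and to express it he generalized resolution proof schemata by recursion
over \emph{carriage return lists}. He left open whether some other refutation
fits the ordinary definition. Further calculi for schematic refutation were
developed in~\cite{LPW,CLL,LL}. We ask how small a schematic refutation of $C(n)$
can be, counting the distinct clauses of the instantiated refutation.

This question leads to an old problem about the propositional pigeonhole
principle $\PHP^m_h$ with $m$ pigeons and $h$ holes. The holes are the $h=n+1$
values, and the pigeons are the terms to which the function is applied. Cerna
uses $n+2$ terms, which by Haken's theorem~\cite{Haken} forces size
$2^{\Omega(n)}$. A refutation may, however, use any number of terms. Buss and
Pitassi~\cite{BP} showed that with sufficiently many pigeons, size
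$2^{O(\sqrt{h\log h})}$ is enough. Raz~\cite{Raz} proved a lower bound
$2^{h^{\varepsilon}}$ valid for every $m$. Razborov improved it to
$2^{\Omega(\sqrt{h/\log m})}$~\cite{R01} and then to
$2^{\Omega(h/\log^2m)}$~\cite{R03}, the latter even with functionality axioms.
Both bounds give $2^{\Omega(h^{1/3})}$ when $m$ is unrestricted. His
\emph{pseudo-width} method has since been extended to sparse graphs~\cite{dRNRS}
and made constructive~\cite{KPS}. To our knowledge the exponent $1/3$ has not
been improved for unrestricted resolution; see the survey~\cite{R02} and, for the
present state, \cite[Table~1]{WPHP26}. The question of a lower bound matching
that of Buss and Pitassi is raised, for instance, in~\cite{RazICM}.

We show that the correct exponent is $1/2$. If a refutation of $\PHP^m_h$, or an
instantiated refutation of $C(h-1)$ with $m$ pigeons, has size $S$, then
\[
 h=O(\log m\cdot\log S\cdot\log\log S).
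\]
It follows that $S\ge 2^{\Omega(\sqrt{h/\log h})}$, whatever $m$ is. Neither
clause set contains functionality axioms, and our proof does not cover them. In
the other direction, we arrange the construction of~\cite{BP} so that it becomes
an \emph{ordinary} resolution proof schema for $C(n)$, of size
$2^{O(\sqrt{n\log n})}$. This schema uses primitive recursive functions on
indices, as the language of~\cite{Cerna} permits. In that language, therefore,
$C(n)$ can be refuted without carriage return lists, and such lists can save at
most a logarithmic factor in the exponent of the size.

The lower bound starts from two known ideas: Razborov's random thresholds, which
single out $O(\log S)$ \emph{heavy} pigeons in a clause, and the reservation of
sets of holes for such pigeons~\cite{Raz,R01,R03}. As in~\cite{KPS}, we maintain
the reservations along a path through the refutation. Protecting each heavy
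pigeon against every clause costs a second factor $\log S$. We allow the
protection to fail, provided that no clause defeats many pigeons at once. The
difficulty is that the path may be exponentially long, so the refutation can
discard well protected pigeons and collect the others. The new ingredient is an
invariant, that of a \emph{balanced list}, which survives arbitrarily many
insertions and deletions.

Sec.~\ref{sec:back} recalls the schematic resolution calculus and the clause set
$C(n)$. In Sec.~\ref{sec:math} we describe the small refutation, and in
Sec.~\ref{sec:schema} we write it as a schema. In Sec.~\ref{sec:extract} we
extract pigeons and holes from an arbitrary refutation. Sec.~\ref{sec:lower}
introduces balanced lists and proves the lower bound and the main theorem
(Thm.~\ref{thm:main}). The lower bound does not depend on
Sec.~\ref{sec:math} and~\ref{sec:schema}. Sec.~\ref{sec:concl} lists the
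remaining questions.

\section{Resolution Proof Schemata and the NiA Clause Set}\label{sec:back}

We recall what we need from~\cite{DLRW,CL16,Cerna}. Logarithms are to base $2$.

\subsection{Clauses and Refutations}

A \emph{clause} is a sequent $\Gamma\vdash\Delta$ of finite sets of atoms, so
contraction is implicit. We write $C\circ D$ for the componentwise union of two
clauses. The \emph{resolvent} on an atom $P$, the \emph{pivot}, is
\[
 \res(\Gamma\vdash\Delta,\ \Pi\vdash\Lambda,\ P)\ =\
 \Gamma\cup(\Pi\setminus\{P\})\vdash(\Delta\setminus\{P\})\cup\Lambda .
\]
The step is \emph{proper} if $P\in\Delta\cap\Pi$. It is sound in any case.

\begin{definition}[Refutation]\label{def:ref}
A \emph{refutation} of a clause set $\mathcal C$ is a sequence of distinct
clauses that ends with the empty clause $\vdash$, and in which every clause is a
substitution instance of a clause of $\mathcal C$ (an \emph{initial} clause) or
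contains a resolvent of two earlier clauses (its \emph{premises}, which may
coincide). Its \emph{size} is its number of clauses.
\end{definition}

Since $\res(C,C,P)=C$, this includes weakening. For a propositional clause set it
is unrestricted dag-like resolution. Our upper bound uses only proper steps and
no weakening.

Substitutions are applied to initial clauses only, as in the skeleton that CERES
requires. A first-order derivation that reuses a derived clause under different
unifiers has to be instantiated before its size is measured in this way. We make
no claim about its length before instantiation.

\subsection{Resolution Proof Schemata}

The schematic language has a sort $\omega$ of numerals and a sort $\iota$ of
individuals. It has function symbols defined by primitive recursion, including
symbols of type $\omega^k\to\omega$, which we call \emph{index functions}. It also
has clause variables, and \emph{schematic variables} $y:\omega\to\iota$, whose
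values we write as $y_k$. \emph{Resolution terms} are built from schematic
clauses by the constructor $r(\eta;\eta';P)$, which stands for resolving the
conclusions of $\eta$ and $\eta'$ on $P$.

\begin{definition}[Resolution proof schema~\cite{DLRW,CL16}]\label{def:schema}
An \emph{(ordinary) resolution proof schema} consists of symbols
$\varrho_1,\dots,\varrho_\alpha$ with rules
\[
 \varrho_l(0,\bar w,\bar u,\bar X)\to\eta_l,\qquad
 \varrho_l(k+1,\bar w,\bar u,\bar X)\to\eta'_l,
\]
where $\bar w,\bar u,\bar X$ are $\omega$-, schematic and clause variables. The
resolution terms $\eta_l,\eta_l'$ may contain calls of the symbols $\varrho_{l'}$
with $l'>l$. In addition, $\eta_l'$ may contain calls of $\varrho_l$ with first
argument $k$.
\end{definition}

To evaluate a schema at $n$, one unfolds $\varrho_1$ with first argument $n$ and
applies a substitution schema such as $[y/\lambda k.t(k)]$. The result is a finite
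tree of resolution steps. A \emph{generalized} resolution proof
schema~\cite{Cerna} has a carriage return list as its first argument and allows
some mutual recursion. All we use about it is that its value is again such a
tree.

A schema \emph{refutes} a sequence of clause sets if, for every $n$, the leaves of
its tree are instances of clauses of the $n$-th set and the root is $\vdash$. Its
\emph{size} at $n$ is the number of distinct clauses in the tree. Order these
clauses by the least height at which they occur, and stop at $\vdash$. This gives
a refutation in the sense of Def.~\ref{def:ref} that is no larger. (Allowing
weakened instances at the leaves would cost at most a factor $2$.) The clause at a
node is determined by an instantiated call and a position in a right-hand side.
So for a fixed schema, a lower bound on size also bounds the number of distinct
calls from below, up to a constant factor.

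\subsection{The Clause Sets}

The characteristic clause set $C(n)$ of the NiA-schema, extracted
in~\cite{Cerna}, is
\[
\begin{array}{ll}
 C1: & \vdash\alpha\le\alpha\\
 C2: & \max(\alpha,\beta)\le\gamma\vdash\alpha\le\gamma\\
 C3: & \max(\alpha,\beta)\le\gamma\vdash\beta\le\gamma\\
 C4(j): & f(\beta)=j,\ f(\alpha)=j,\ s(\beta)\le\alpha\vdash
          \qquad(0\le j\le n)\\
 C5: & \vdash f(\alpha)=0,\dots,f(\alpha)=n .
\end{array}
\]
The symbols $=$ and $\le$ are ordinary predicate symbols here. For $m>h$, the
propositional clause set $\PHP^m_h$ consists of the \emph{pigeon clauses}
$\vdash x_{i,0},\dots,x_{i,h-1}$ for $i<m$ and the \emph{hole clauses}
$x_{i,j},x_{i',j}\vdash$ for $i<i'<m$ and $j<h$.

\section{A ``Mathematical'' Refutation of Subexponential Size}\label{sec:math}

The block structure used in this section is due to Buss and Pitassi~\cite{BP}.
Def.~\ref{def:schema} has no mutual recursion, so we arrange their argument as
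the iteration of a single kind of step, applied the same number of times on every
branch.

Fix $n$ and an integer $b$ with $1\le b\le h$, where $h=n+1$. Let
$m=(b+1)^{\lceil h/b\rceil}$ and call the numbers $i<m$ \emph{pigeons}. We use the
terms of~\cite{Cerna},
\[
 t(0)=0,\qquad t(k+1)=\max(s(t(k)),t(k)),
\]
and write $x_{i,j}$ for the atom $f(t(i))=j$. A clause with empty antecedent is
identified with its set of atoms. For a set $U$ of pigeons let
\[
 K(U,j)=\{x_{i,l}\mid i\in U,\ j\le l\le n\}.
\]
Thus $K(\{i\},0)$ is an instance of $C5$, and $K(U,h)$ is the empty clause.

\begin{lemma}[cf.~\cite{Cerna}]\label{lem:hole}
All hole clauses $x_{i,j},x_{i',j}\vdash$ with $i<i'<m$ and $j\le n$ can be
derived from instances of $C(n)$, using $O(hm^2)$ distinct clauses altogether.
\end{lemma}
\begin{proof}
Start from the instance $\vdash t(i')\le t(i')$ of $C1$. The instances
$t(p+1)\le t(i')\vdash t(p)\le t(i')$ of $C3$, for $p=i'-1,\dots,i+1$, give
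$\vdash t(i+1)\le t(i')$. An instance of $C2$ then gives
$\vdash s(t(i))\le t(i')$, and an instance of $C4(j)$ gives the hole clause. Each
clause used has one of a fixed number of forms and is determined by at most two
pigeons and one value.
\end{proof}

\begin{definition}[Pair step]
A clause $E$ follows from $E_0,E_1$ by a \emph{pair step} on $(i,i',j)$ if
$i<i'$, $x_{i,j}\in E_0$, $x_{i',j}\in E_1$ and
$E=(E_0\setminus\{x_{i,j}\})\cup(E_1\setminus\{x_{i',j}\})$.
\end{definition}

A pair step amounts to two proper resolution steps. First resolve $E_1$ with the
hole clause on $x_{i',j}$, and then resolve $E_0$ with the result on $x_{i,j}$.

\begin{definition}[Blocks and $j$-sets]
An \emph{$e$-block} is a set of pigeons of the form
$\{p(b+1)^e,\dots,(p+1)(b+1)^e-1\}$. Let $j\le n$ and write $j=eb+c$ with
$0\le c<b$. A \emph{$j$-set} is a union of $c+2$ distinct $e$-blocks, its
\emph{parts}, that lie in one $(e+1)$-block. It has $u_j=(c+2)(b+1)^e$ elements.
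A \emph{segment} of a $j$-set $U$ is a nonempty set of elements that are
consecutive in $U$.
\end{definition}

Removing one part from a $j$-set leaves a singleton if $j=0$, and a $(j-1)$-set if
$j\ge1$. This is clear for $c\ge1$. For $c=0$ and $e\ge1$ one $e$-block remains,
and it is the union of $b+1$ blocks of the preceding level. For a segment $Z$ of a
$j$-set $U$ define
\[
 E(j,U,Z)=
 \begin{cases}
  K(U\setminus B,j) & \text{if $Z$ is contained in a part $B$ of $U$,}\\
  K(U,j+1)\cup\{x_{i,j}\mid i\in U\setminus Z\} & \text{otherwise.}
 \end{cases}
\]
In particular $E(j,U,U)=K(U,j+1)$.

\begin{lemma}\label{lem:pair}
Let $|Z|\ge2$, $Z_0=Z\setminus\{\min Z\}$ and $Z_1=Z\setminus\{\max Z\}$. Then
$E(j,U,Z)$ follows from $E_0=E(j,U,Z_0)$ and $E_1=E(j,U,Z_1)$ by a pair step.
\end{lemma}
\begin{proof}
If $Z$ lies in a part $B$, all three clauses equal $K(U\setminus B,j)$, and
$|U\setminus B|\ge|B|\ge2$. Let $i<i'$ be the two least elements of
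$U\setminus B$. The pair step on $(i,i',j)$ reproduces the clause.

Otherwise $i=\min Z$ and $i'=\max Z$ lie in different parts $B$ and $B'$. Put
$G=E(j,U,Z)$; it contains neither $x_{i,j}$ nor $x_{i',j}$. If $Z_0$ meets two
parts, then $E_0=G\cup\{x_{i,j}\}$. If not, then $Z_0\subseteq B'$, and $E_0$
consists of those atoms of $G\cup\{x_{i,j}\}$ whose pigeon is outside $B'$. In
both cases $x_{i,j}\in E_0$, and $E_0\setminus\{x_{i,j}\}$ is a subset of $G$ that
contains every atom of $G$ with pigeon outside $B'$. Symmetrically,
$x_{i',j}\in E_1$, and $E_1\setminus\{x_{i',j}\}$ is a subset of $G$ that contains
every atom of $G$ with pigeon outside $B$. As $B\cap B'=\emptyset$, the union of
the two subsets is $G$.
\end{proof}

\begin{definition}[States]
A \emph{terminal state} is a pigeon $i$. Its clause is $K(\{i\},0)$ and its rank
is $0$. An \emph{inner state} is a triple $(j,U,Z)$, where $Z$ is a segment of the
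$j$-set $U$ and $|Z|\ge2$. Its clause is $E(j,U,Z)$ and its rank is
$|Z|-1+\sum_{l<j}(u_l-1)$.

An inner state has two \emph{successors}, indexed by $\epsilon\in\{0,1\}$. If
$|Z|\ge3$, successor $\epsilon$ is $(j,U,Z_\epsilon)$. If $|Z|=2$, let $U'$ be $U$
without the part that contains $Z_\epsilon$. Then successor $\epsilon$ is
$(j-1,U',U')$ if $j\ge1$, and the only element of $U'$ if $j=0$. The \emph{top
state} is $(n,U,U)$ with $U=\{0,\dots,u_n-1\}$.
\end{definition}

\begin{lemma}\label{lem:states}
The clause of an inner state of rank $k+1$ follows by a pair step from the clauses
of its successors, and both successors have rank $k$. The clause of the top state
is empty. There are $O(hm^32^b)$ states.
\end{lemma}
\begin{proof}
In every case the clause of successor $\epsilon$ is $E(j,U,Z_\epsilon)$; for
$|Z|=2$ both equal $K(U',j)$. So Lem.~\ref{lem:pair} applies. The claim on ranks
follows from the definition, since $|U'|=u_{j-1}$ when $j\ge1$. The top state has
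the clause $K(U,h)$. For each of the $h$ values $j$ there are at most $m2^{b+1}$
$j$-sets, each with at most $m^2$ segments.
\end{proof}

\section{The Refutation Formalized as a Resolution Proof Schema}
\label{sec:schema}

Let $b=b(n)$ be primitive recursive. Code states by numbers, using binary
expansions for sets and a pairing function for tuples. Let $\mathrm{top}(z)$ and
$\mathrm{rk}(z)$ be the code and the rank of the top state for the parameter value
$n=z$. If $v$ codes an inner state for this parameter value, let $g_0(z,v)$ and
$g_1(z,v)$ code its successors, and let
$(\mathsf i(z,v),\mathsf i'(z,v),\mathsf j(z,v))$ be the triple chosen in the
proof of Lem.~\ref{lem:pair}. If $v$ codes a terminal state, let $\mathsf i(z,v)$
be that pigeon. All other values are $0$. These functions are defined from $b$ by
arithmetic and bounded search. They are thus primitive recursive and available as
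index functions.

In the following rules we omit the arguments $(z,v)$ of the index functions, as
well as the arguments that a symbol $\varrho_l$ does not use. Subtraction is
truncated.
\begin{align*}
 \varrho_1(0,y)&\to\varrho_2(\mathrm{rk}(0),0,\mathrm{top}(0),y)\\
 \varrho_1(k+1,y)&\to\varrho_2(\mathrm{rk}(k+1),k+1,\mathrm{top}(k+1),y)\\[3pt]
 \varrho_2(0,z,v,y)&\to\varrho_4(z,\mathsf i,y,\vdash)\\
 \varrho_2(k+1,z,v,y)&\to r\bigl(\varrho_2(k,z,g_0,y);\
     r(\varrho_2(k,z,g_1,y);\,\eta;\,f(y_{\mathsf i'})=\mathsf j);\
     f(y_{\mathsf i})=\mathsf j\bigr)\\[3pt]
 \varrho_3(0,p,y)&\to(\vdash y_p\le y_p)\\
 \varrho_3(k+1,p,y)&\to r\bigl(\varrho_3(k,p+1,y);\ D_3(p,p+k+1);\
     y_{p+1}\le y_{p+k+1}\bigr)\\[3pt]
 \varrho_4(0,p,y,X)&\to X\circ(\vdash f(y_p)=0)\\
 \varrho_4(k+1,p,y,X)&\to\varrho_4\bigl(k,p,y,X\circ(\vdash f(y_p)=k+1)\bigr)
\end{align*}
The abbreviations are
\begin{align*}
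 D_2(p,p')&=\bigl(\max(s(y_p),y_p)\le y_{p'}\vdash s(y_p)\le y_{p'}\bigr),\\
 D_3(p,p')&=\bigl(\max(s(y_p),y_p)\le y_{p'}\vdash y_p\le y_{p'}\bigr),\\
 D_4(p,p',j)&=\bigl(f(y_p)=j,\ f(y_{p'})=j,\ s(y_p)\le y_{p'}\vdash\bigr),\\
 \eta'&=r\bigl(\varrho_3(\mathsf i'-\mathsf i-1,\mathsf i+1,y);\
     D_2(\mathsf i,\mathsf i');\ y_{\mathsf i+1}\le y_{\mathsf i'}\bigr),\\
 \eta&=r\bigl(\eta';\ D_4(\mathsf i,\mathsf i',\mathsf j);\
     s(y_{\mathsf i})\le y_{\mathsf i'}\bigr).
\end{align*}
The substitution schema is $\vartheta=[y/\lambda k.t(k)]$.

\begin{theorem}\label{thm:upper}
Let $b(n)$ be primitive recursive with $1\le b(n)\le n+1$. The above ordinary
resolution proof schema refutes $C(n)$ by proper steps, in size $O(hm^32^b)$. For
$b(n)=\Theta(\sqrt{n\log n})$ its size is $2^{O(\sqrt{n\log n})}$.
\end{theorem}
\begin{proof}
The rules have the form required by Def.~\ref{def:schema}. Apply $\vartheta$. By
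induction on $k$, the call $\varrho_3(k,p,y)$ derives $\vdash t(p)\le t(p+k)$. So
at an inner state $\eta$ is the derivation of Lem.~\ref{lem:hole}. The call
$\varrho_4(n,p,y,\vdash)$ evaluates to the leaf $K(\{p\},0)$.

If $v$ codes a state of rank $k$, then $\varrho_2(k,n,v,y)$ derives the clause of
that state. For $k=0$ this holds because the state is terminal. The induction step
is Lem.~\ref{lem:states}, since the second rule for $\varrho_2$ carries out the
pair step. Hence $\varrho_1(n,y)$ derives $\vdash$. Apart from the clauses counted
in Lem.~\ref{lem:hole}, the tree has at most two distinct clauses per state.
Finally, $\log m\le(h/b+1)\log(b+1)$, which is $O(\sqrt{n\log n})$ for the stated
choice of $b$.
\end{proof}

For $b=n+1$ the schema uses only the $n+2$ terms $t(0),\dots,t(n+1)$ as pigeons.
These are the terms of the Herbrand sequent in~\cite{Cerna}.

\section{Extraction of Pigeons and Holes from a Refutation}\label{sec:extract}

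We turn to arbitrary refutations. The next definition records all that the lower
bound uses about the clause set. It is a semantic form of the monotone and
rectangular views of resolution in~\cite{BP,RWY}.

\begin{definition}[Pigeon refutation]\label{def:pigeon}
Let $I$ be a set of $m\ge1$ \emph{pigeons} and $H$ a set of $h\ge1$ \emph{holes}.
A \emph{placement} is a function $a:H\to I$. A refutation is an
\emph{$(m,h)$-pigeon refutation} if placements can be interpreted as truth
assignments to its atoms in such a way that:
\begin{enumerate}
\item each atom $P$ is attached to a hole $j_P$, and its truth value under $a$
      depends only on $a(j_P)$;
\item for each $i\in I$ there is an initial clause $A_i$ that is true under $a$
      exactly when $i\in a(H)$;
\item every other initial clause is true under all placements.
\end{enumerate}
\end{definition}

By soundness no placement is surjective, so $m>h$. The constant placement with
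value $i$ satisfies $A_i$ and no other $A_{i'}$. Hence the $A_i$ are distinct and
nonempty, and the size $S$ satisfies $S>m\ge2$.

\begin{lemma}\label{lem:extract}
A refutation of $C(n)$ that contains exactly $m$ instances of $C5$ is an
$(m,n+1)$-pigeon refutation. A refutation of $\PHP^{m'}_h$ that contains exactly
$m$ pigeon clauses is an $(m,h)$-pigeon refutation.
\end{lemma}
\begin{proof}
For $C(n)$, let $H=\{0,\dots,n\}$, and let $I$ be the set of terms substituted for
$\alpha$ in the instances of $C5$. Define $\val(s(u))=\val(u)+1$ and
$\val(\max(u,u'))=\max\{\val(u),\val(u')\}$, and let $\val$ be $0$ on all other
terms. Under a placement $a$, let $u\le u'$ be true iff $\val(u)\le\val(u')$. For
$j\in H$, let $f(u)=j$ be true iff $a(j)$ is the term $u$. All other atoms are
false. Attach $f(u)=j$ to $j$, and the remaining atoms to $0$.

All instances of $C1$, $C2$ and $C3$ are true. A false instance of $C4(j)$ would
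have the same term $u=a(j)$ in place of both $\alpha$ and $\beta$, and would
require $\val(u)+1\le\val(u)$. The instance of $C5$ for $u\in I$ is true iff
$u\in a(H)$. Also $I\neq\emptyset$: otherwise, interpreting $\le$ as above and
making all equations false would satisfy every initial clause.

For $\PHP^{m'}_h$, let $I$ consist of the pigeons whose clauses occur, and let
$x_{i,j}$ be true iff $a(j)=i$. The hole clauses are true, and $I\ne\emptyset$
because the hole clauses alone are satisfiable.
\end{proof}

Fix a pigeon refutation. Call a clause \emph{falsifiable} if some placement makes
it false. For a clause $C$ and a pigeon $i$ let
\[
 J_i(C)=\{j\in H\mid \text{every placement $a$ with $a(j)=i$ satisfies $C$}\}.
\]
Then $J_i(\vdash)=\emptyset$ and $J_i(A_i)=H$.

\begin{lemma}\label{lem:step}
Let $C$ be a falsifiable clause of the refutation that is not initial. Let
$I'\subseteq I$, and let $T_i\subseteq H\setminus J_i(C)$, for $i\in I'$, be
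pairwise disjoint. Then $C$ has a falsifiable premise $D$ such that
\[
 T_i\cap J_i(D)=\emptyset\quad(i\in I'),\qquad
 |J_i(D)|\le|J_i(C)|+1\quad(i\in I).
\]
\end{lemma}
\begin{proof}
For a clause $E$, let $R_j(E)\subseteq I$ be the set of values of $a(j)$ that
falsify all literals of $E$ whose atoms are attached to $j$. The placements that
falsify $E$ form the product $\prod_{j\in H}R_j(E)$. So if $E$ is falsifiable,
then $i\in R_j(E)$ iff $j\notin J_i(E)$.

Since the $T_i$ are disjoint, there is therefore a placement $a$ that falsifies
$C$ and has the value $i$ on $T_i$ for every $i\in I'$. By soundness $a$ falsifies
a premise $D$, and this gives $T_i\cap J_i(D)=\emptyset$. Let $P$ be the pivot.
Every literal of $D$ whose atom is not $P$ occurs in $C$. Thus
$R_j(C)\subseteq R_j(D)$ for $j\ne j_P$, and so
$J_i(D)\subseteq J_i(C)\cup\{j_P\}$ for all $i$.
\end{proof}

\section{Balanced Lists and a Lower Bound for Resolution}\label{sec:lower}

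In Sec.~\ref{sec:bal}--\ref{sec:walk} we fix an $(m,h)$-pigeon refutation. Let
$\V$ be its set of clauses and $S=|\V|$. We use the parameters
\begin{equation}\label{eq:par}
\begin{aligned}
 w&=\lfloor\log S\rfloor+1, & N&=12w, & q&=\lceil\log(2wN)\rceil,\\
 M&=4Nq, & \delta&=3(M+3w), & L&=\lceil\log m\rceil+1 .
\end{aligned}
\end{equation}
Note that $S<2^w$ and $\delta=O(w\log w)$. Our aim is to show $h<(L+1)\delta$.

\subsection{Balanced Lists}\label{sec:bal}

Each heavy pigeon will come with the set of clauses against which its reserved
holes fail to protect it. We have to prevent a clause from lying in $w$ of these
sets, while sets are inserted and deleted indefinitely. To do so we count $d$-fold
intersections separately for each $d$, and charge each intersection to its most
recent member. Counting intersections is familiar from the tail bounds
of~\cite{SSS}, and invariants that survive deletions from the theory of
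nonblocking networks~\cite{FFP}.

\begin{definition}[Balanced list]
For a list $(X_1,\dots,X_k)$ of subsets of $\V$, and for $1\le l\le k$ and
$1\le d\le w$, put
\[
 \Delta_d(l)=\sum_{\substack{A\subseteq\{1,\dots,l-1\}\\ |A|=d-1}}
     \Bigl|X_l\cap\bigcap_{p\in A}X_p\Bigr| ,
\]
where the empty intersection is $\V$. The list is \emph{balanced} if $k\le N$ and
$\Delta_d(l)\le S2^{-d}/N$ for all such $l$ and $d$.
\end{definition}

\begin{lemma}\label{lem:bal}
Let $(X_1,\dots,X_k)$ be balanced.
\begin{enumerate}
\item[(a)] Every list obtained by deleting entries is balanced.
\item[(b)] Every element of $\V$ belongs to fewer than $w$ entries.
\item[(c)] Let $k<N$, and let $X$ be a random subset of $\V$ such that
  $\Pr[E\in X]\le1/(2wN)$ for each $E\in\V$. Then $(X_1,\dots,X_k,X)$ is balanced
  with positive probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A deletion only removes nonnegative summands from the sums that belong to the
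remaining entries.

(b) For $0\le d\le w$ let $\Psi_d$ be the sum of $|\bigcap_{p\in A}X_p|$ over all
$A\subseteq\{1,\dots,k\}$ with $|A|=d$. Then $\Psi_0=S$. For $d\ge1$, grouping the
sets $A$ by their largest element gives $\Psi_d=\sum_{l\le k}\Delta_d(l)$. Hence
\begin{equation}\label{eq:psi}
 \Psi_d\le S2^{-d}\qquad(0\le d\le w).
\end{equation}
In particular $\Psi_w<1$, so any $w$ entries have empty intersection.

(c) Put $X_{k+1}=X$. The conditions for $l\le k$ are unchanged. By linearity of
expectation and~\eqref{eq:psi},
\[
 \mathbb E\,\Delta_d(k+1)\le\frac{\Psi_{d-1}}{2wN}\le\frac{S2^{-d}}{wN},
 \qquad\text{so}\qquad
 \mathbb E\sum_{d=1}^w\frac{N2^d}{S}\,\Delta_d(k+1)\le1 .
\]
With positive probability the last sum is at most $1$, and then so is each of its
terms.
\end{proof}

\subsection{Thresholds and Colours}

Given \emph{thresholds} $\tau_i\in\{1,\dots,L\}$ for $i\in I$, call a pigeon $i$
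\[
 \text{\emph{heavy} in $C$ if } |J_i(C)|\ge\tau_i\delta,\qquad
 \text{\emph{super-heavy} in $C$ if } |J_i(C)|\ge(\tau_i+1)\delta .
\]
The next lemma is Razborov's pigeon filter lemma~\cite{R01,R03}, in the
terminology of~\cite{dRNRS}. We include a proof with our constants.

\begin{lemma}\label{lem:filter}
The thresholds can be chosen so that every $C\in\V$ has at least $w$ super-heavy
pigeons or at most $N$ heavy pigeons.
\end{lemma}
\begin{proof}
Choose the $\tau_i$ independently with $\Pr[\tau_i\le l]=2^{l-L}$ for
$1\le l\le L$. For every integer $l$,
\[
 \Pr[\tau_i\le l]\le2\Pr[\tau_i\le l-1]+2^{1-L}.
\]
Fix $C$. Let $Y$ and $Y'$ be its numbers of heavy and of super-heavy pigeons, with
means $\mu$ and $\mu'$. Apply the inequality with
$l=\lfloor|J_i(C)|/\delta\rfloor$ and sum over $i$. As $m2^{1-L}\le1$, we get
$\mu\le2\mu'+1$.

Both $Y$ and $Y'$ are sums of independent indicators, so
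$\mathbb E\,2^{Y}\le e^{\mu}$ and $\mathbb E\,2^{-Y'}\le e^{-\mu'/2}$. If
$\mu'\ge3w$, Markov's inequality gives $\Pr[Y'<w]\le2^we^{-3w/2}\le2^{-w}$.
Otherwise $\mu\le7w$, and $\Pr[Y>12w]\le2^{-12w}e^{7w}\le2^{-w}$. Thus $C$
violates the claim with probability at most $2^{-w}$, and there are fewer than
$2^w$ clauses.
\end{proof}

\begin{lemma}\label{lem:colour}
There is a colouring $\chi:H\to\{1,\dots,M\}$ with the following property. If
$i\in I$, $D,E\in\V$ and $|J_i(E)\setminus J_i(D)|\ge\delta$, then more than
$3M/4$ colours occur in $J_i(E)\setminus J_i(D)$.
\end{lemma}
\begin{proof}
Colour the holes independently and uniformly. A fixed set of at least $\delta$
holes receives at most $3M/4$ colours with probability at most
$2^M(3/4)^\delta\le2^{M-\delta/3}=2^{-3w}$. There are at most $mS^2<2^{3w}$ sets
to consider.
\end{proof}

\subsection{A Path through the Refutation}\label{sec:walk}

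Fix thresholds and a colouring as in Lem.~\ref{lem:filter}
and~\ref{lem:colour}. For a pigeon $i$ and a set $T\subseteq H$ put
\[
 X(i,T)=\{E\in\V\mid i\text{ is super-heavy in }E
            \text{ and }T\cap J_i(E)=\emptyset\}.
\]

\begin{definition}[Reservation]\label{def:resv}
A \emph{reservation} for $C\in\V$ is a list $(i_1,T_1),\dots,(i_k,T_k)$, where
$i_1,\dots,i_k$ are distinct pigeons, such that
\begin{enumerate}
\item[(R1)] $\emptyset\ne T_l\subseteq H\setminus J_{i_l}(C)$ for every $l$;
\item[(R2)] the colour sets $\chi(T_l)$ are pairwise disjoint and have at most $q$
            elements each;
\item[(R3)] the list $(X(i_1,T_1),\dots,X(i_k,T_k))$ is balanced.
\end{enumerate}
It is \emph{complete} if $i_1,\dots,i_k$ are exactly the heavy pigeons of $C$.
\end{definition}

Of the three conditions only (R1) refers to $C$. By Lem.~\ref{lem:bal}(a),
deleting entries from a reservation leaves a reservation.

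\begin{lemma}\label{lem:insert}
Assume $h\ge(L+1)\delta$. Suppose that a reservation for $D\in\V$ has fewer than
$N$ entries, and that $i$ is a pigeon not occurring in it with
$|J_i(D)|=\tau_i\delta$. Then there is a set $T$ such that appending $(i,T)$ gives
a reservation for $D$.
\end{lemma}
\begin{proof}
The reservation uses fewer than $Nq=M/4$ colours. Let $F$ be the set of unused
colours that occur in $H\setminus J_i(D)$.

Let $E\in\V$ be any clause in which $i$ is super-heavy. Then
$|J_i(E)\setminus J_i(D)|\ge\delta$. By Lem.~\ref{lem:colour}, the set $F_E$ of
unused colours that occur in $J_i(E)\setminus J_i(D)$ has more than $M/2$
elements. Clearly $F_E\subseteq F$. One such clause is $A_i$, because
$|J_i(A_i)|=h\ge(\tau_i+1)\delta$. So $F\neq\emptyset$.

Draw $q$ colours from $F$ independently and uniformly. Let $T$ consist of all
holes in $H\setminus J_i(D)$ that have one of the drawn colours. Every outcome
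satisfies (R1) and (R2). If $i$ is not super-heavy in $E$, then $E\notin X(i,T)$.
If it is, then $T$ meets $J_i(E)$ as soon as one drawn colour lies in $F_E$, and
$|F_E|>|F|/2$. In both cases
\[
 \Pr[E\in X(i,T)]\le2^{-q}\le\frac1{2wN}.
\]
By Lem.~\ref{lem:bal}(c), some outcome satisfies (R3) as well.
\end{proof}

\begin{lemma}\label{lem:descend}
Assume $h\ge(L+1)\delta$. Let $C\in\V$ be falsifiable and have a complete
reservation. Then $C$ is not initial, and one of its premises is falsifiable and
has a complete reservation.
\end{lemma}
\begin{proof}
A falsifiable initial clause is one of the $A_i$. The pigeon $i$ is heavy in
$A_i$, and $J_i(A_i)=H$, so (R1) cannot hold for it. Hence $C$ is not initial.

By (R2) the reserved sets are pairwise disjoint. Let $D$ be the premise given by
Lem.~\ref{lem:step}. It is falsifiable, and our list is also a reservation for
$D$.

Suppose that $i$ is super-heavy in $D$. Then
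$|J_i(C)|\ge(\tau_i+1)\delta-1\ge\tau_i\delta$, so $i$ is heavy in $C$ and the
list has an entry $(i,T)$. Since $T\cap J_i(D)=\emptyset$, we have $D\in X(i,T)$.
By (R3) and Lem.~\ref{lem:bal}(b), this happens for fewer than $w$ pigeons. By
Lem.~\ref{lem:filter}, $D$ therefore has at most $N$ heavy pigeons.

Delete the entries whose pigeons are not heavy in $D$. A heavy pigeon $i$ of $D$
that is missing from the list was not heavy in $C$. As
$|J_i(D)|\le|J_i(C)|+1$, it satisfies $|J_i(D)|=\tau_i\delta$. Append the missing
pigeons one at a time by Lem.~\ref{lem:insert}. Before each insertion the listed
pigeons form a proper subset of the heavy pigeons of $D$, so there are fewer than
$N$ of them. The final list is a complete reservation for $D$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every $(m,h)$-pigeon refutation of size $S$ satisfies $h<(L+1)\delta$, with $L$
and $\delta$ as in~\eqref{eq:par}. In particular,
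\[
 h=O(\log m\cdot\log S\cdot\log\log S).
\]
Consequently there is an absolute constant $\kappa>0$ such that, for $h\ge2$,
\begin{equation}\label{eq:bounds}
 \log S\ge\frac{\kappa h}{\log m\,\log h}
 \qquad\text{and}\qquad
 \log S\ge\kappa\sqrt{\frac h{\log h}} .
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $h\ge(L+1)\delta$. The empty clause is falsifiable. It has no heavy
pigeons, because all $\tau_i\ge1$, so the empty list is a complete reservation for
it. Take the earliest clause of the refutation that is falsifiable and has a
complete reservation. Lem.~\ref{lem:descend} yields an earlier one, a
contradiction.

The second claim follows from~\eqref{eq:par}, as $S>m\ge2$.
For~\eqref{eq:bounds} we may assume $\log S\le h$, since otherwise both
inequalities hold for any $\kappa\le1$. Then $\log\log S\le\log h$, which gives
the first inequality. Together with $m<S$ it gives $h=O(\log^2S\cdot\log h)$,
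which is the second.
\end{proof}

\subsection{The NiA-schema and the Weak Pigeonhole Principle}

\begin{theorem}[Main theorem]\label{thm:main}
Measure size by the number of distinct clauses after instantiation.
\begin{enumerate}
\item An ordinary resolution proof schema with primitive recursive index functions
      refutes $C(n)$ in size $2^{O(\sqrt{n\log n})}$.
\item Every refutation of $C(n)$ in the sense of Def.~\ref{def:ref} has size
      $2^{\Omega(\sqrt{n/\log n})}$. So does every ordinary or generalized
      resolution proof schema that refutes $C(n)$, whatever its index functions
      and its substitution schema.
\item A refutation of $C(n)$ that contains $m$ instances of $C5$ has size
      $2^{\Omega(n/(\log m\log n))}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item is Thm.~\ref{thm:upper}. The others follow from
Lem.~\ref{lem:extract} and Thm.~\ref{thm:lower}, because the value of a schema
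yields a refutation that is no larger (Sec.~\ref{sec:back}).
\end{proof}

\begin{corollary}\label{cor:php}
For all $m>h\ge2$, every resolution refutation of $\PHP^m_h$ has size
\[
 2^{\Omega(h/(\log m\log h))}\qquad\text{and}\qquad 2^{\Omega(\sqrt{h/\log h})} .
\]
The minimum size of such a refutation, taken over all $m>h$, is
$2^{h^{1/2+o(1)}}$.
\end{corollary}
\begin{proof}
A refutation contains at most $m$ pigeon clauses, so Lem.~\ref{lem:extract} and
Thm.~\ref{thm:lower} give both lower bounds. The upper bound
$2^{O(\sqrt{h\log h})}$ is due to Buss and Pitassi~\cite{BP}. It also follows from
Lem.~\ref{lem:states}.
\end{proof}

The first bound of Cor.~\ref{cor:php} improves on $2^{\Omega(h/\log^2m)}$ whenever
$m$ is superpolynomial in $h$.

\section{Conclusion}\label{sec:concl}

The least size of an instantiated refutation of the NiA clause set is
$2^{n^{1/2+o(1)}}$, and an ordinary resolution proof schema with primitive
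recursive index functions attains this. The lower bound does not use the recursive
form of the refutation. It therefore applies to any extension of the schematic
calculus whose schemata evaluate to refutations in the sense of
Def.~\ref{def:ref}.

Two questions remain. First, the exponents of our two bounds differ by a factor
$\log n$. In the lower bound, the logarithm comes from the $q$ colours that each
pigeon needs for Lem.~\ref{lem:bal}(c). Second, our placements give several holes
to one pigeon, so the proof fails if the functionality clauses
$f(\alpha)=j,\,f(\alpha)=j'\vdash$ for $j\ne j'$ are added. For the functional
pigeonhole principle we do not improve the bound $2^{\Omega(h^{1/3})}$
of~\cite{R03}.

\end{document}
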